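\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Research Report: A short proof that the biconvex reformulation of the $\ell_2-\ell_0$ problem is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-negative least squares in which the number of non-zero entries is either bounded or penalized. Bechensteen, Blanc-F\'eraud and Aubert replaced these problems by biconvex ones and gave two theorems relating the minimizers. We prove both theorems at once by two short arguments. For local minimizers, we set one partial derivative to zero at two nearby points. For global minimizers, we cap the data term at its value at the origin, which makes it Lipschitz continuous, and then round. The proof is self-contained, needs no rank assumption, and allows a smaller penalty parameter.
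\end{abstract}

\section{Introduction}

In sparse optimization one tries to explain an observation $d\in\mathbb{R}^M$ with few columns of a matrix $A\in\mathbb{R}^{M\times N}$. Let $\|x\|_0$ be the number of non-zero entries of $x$. When the unknown is non-negative, as an intensity is, two standard models are
\begin{align}
&\min_{x\geq 0}\ \tfrac12\|Ax-d\|^2+\lambda\|x\|_0, \tag{P}\label{eq:P}\\
&\min_{x\geq 0}\ \tfrac12\|Ax-d\|^2\quad\text{s.t. }\|x\|_0\leq k, \tag{C}\label{eq:C}
\end{align}
where $\lambda\geq0$ is a real number and $k\geq0$ is an integer. Two ways of removing the discontinuous function $\|\cdot\|_0$ are relevant here.

\medskip\noindent\textbf{Relaxations.}
One can substitute a continuous non-convex penalty. For (\ref{eq:P}), an example is the capped-$\ell_1$ penalty, whose exactness is discussed in \cite{SBA}. For (\ref{eq:C}), an example is the trimmed lasso, the $\ell_1$ distance to the $k$-sparse vectors \cite{GTT,BCM}. Amir, Basri and Nadler \cite[Theorem 2.1]{ABN} showed, without the sign constraint, that local minimizers of the trimmed lasso objective are $k$-sparse once its weight exceeds $\|d\|$ times the largest column norm of $A$. This threshold goes back to Bertsimas, Copenhaver and Mazumder \cite{BCM}, and it is the one we use. Yagishita and Gotoh \cite{YaGo} extended such results to d-stationary points.

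\medskip\noindent\textbf{Mathematical program with equilibrium constraint.}
One can also encode the support of $x$ in a second variable $u$ and penalize the constraint that couples the two. Yuan and Ghanem \cite{YuGh} did this with the constraint $\|x\|_1=\langle x,u\rangle$ for convex Lipschitz data terms. Liu, Bi and Pan \cite{LBP} proved global exactness for a family of related penalties. Bechensteen, Blanc-F\'eraud and Aubert \cite{BBA} adapted the construction of \cite{YuGh} to (\ref{eq:C}) and (\ref{eq:P}), where the data term is not Lipschitz. Their Theorems 1 and 2 treat local and global minimizers. The proofs go through ten lemmas and three remarks, and use subdifferentials, normal cones and a description of the optimal $u$ for each form.

\medskip\noindent\textbf{Contribution.}
We give one short proof of both theorems of \cite{BBA}. From \cite{YuGh,BBA} we keep the fact that an optimal $u$ can be chosen binary. From \cite{BBA} we keep the bound on the gradient obtained by comparison with $x=0$. Two elementary steps replace everything else. The first is to write the same first-order condition at two points, which forces $u$ to be binary on the support of $x$. It is a variant of the familiar fact that a smooth function plus a concave one has no local minimum at a kink. The second is to cap the data term, so that the classical exact penalty argument for Lipschitz functions \cite[Proposition 2.4.3]{Clarke} applies; see \cite[Section 3.2]{LBP} for a similar rounding. These references are given for credit only, and the proof invokes none of their results.

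\medskip\noindent\textbf{Notations.}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $f(x)=\frac12\|Ax-d\|^2$.
\item $a_1,\dots,a_N$ are the columns of $A$, and $\sigma(A)$ is its largest singular value.
\item $\rho_0=\|d\|\max_i\|a_i\|$. Since $\|a_i\|\leq\sigma(A)$, we have $\rho_0\leq\sigma(A)\|d\|$.
\item $\iota_X$ equals $0$ on the set $X$ and $+\infty$ elsewhere.
\item A minimizer, local or global, is always a point of finite value.
\end{itemize}

\section{Exact reformulation}

We first recall the functionals of \cite{BBA}. Set $I(u)=+\infty$ outside $[-1,1]^N$, and on this cube set
\[
I(u)=\iota_{\{\|\cdot\|_1\leq k\}}(u)\quad\text{(constrained form)},\qquad
I(u)=\lambda\|u\|_1\quad\text{(penalized form)}.
\]
With $\mathcal S=\{(x,u):\|x\|_1=\langle x,u\rangle\}$, define
\begin{align*}
G(x,u)&=f(x)+I(u)+\iota_{\mathbb{R}^N_+}(x)+\iota_{\mathcal S}(x,u),\\
G_\rho(x,u)&=f(x)+I(u)+\iota_{\mathbb{R}^N_+}(x)+\rho\,(\|x\|_1-\langle x,u\rangle).
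\end{align*}
The function $G_\rho$ is convex in each variable separately, and
\begin{equation}\label{eq:below}
G_\rho\leq G\ \text{ everywhere},\qquad G_\rho=G\ \text{ on }\mathcal S.
\end{equation}
Wherever $G_\rho$ is finite,
\begin{equation}\label{eq:sum}
G_\rho(x,u)=f(x)+I(u)+\rho\sum_i x_i(1-u_i),
\end{equation}
and each term of the sum is non-negative. Such a point therefore belongs to $\mathcal S$ exactly when $u_i=1$ for every $i$ with $x_i>0$. In particular, minimizing $G$ over $u$ gives back (\ref{eq:C}) or (\ref{eq:P}).

\begin{theorem}[Constrained and penalized forms]\label{th:main}
Let $A$ be any matrix, and let $\rho>0$ satisfy $\rho\geq\rho_0$. For either form of $I$:
\begin{enumerate}
\item Every local (respectively global) minimizer of $G_\rho$ is a local (respectively global) minimizer of $G$.
\item Every global minimizer of $G$ is a global minimizer of $G_\rho$.
\end{enumerate}
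\end{theorem}

This contains Theorems 1 and 2 of \cite{BBA}. Those assume that $\rho>\sigma(A)\|d\|$ and that $A$ has full rank, and in the penalized form they allow $u$ to be modified in part 1.

Each part follows from one lemma. Besides convexity, the only property of $I$ that we need is that, for every $x\geq0$, the function $G_\rho(x,\cdot)$ has a global minimizer $v\in\{0,1\}^N$. This $v$ marks the $k$ largest entries of $x$, or the entries above $\lambda/\rho$; the verification is Lemma \ref{lem:binary} in the Appendix.

\begin{lemma}\label{lem:local}
If $\rho>0$ and $\rho\geq\rho_0$, every local minimizer of $G_\rho$ lies in $\mathcal S$.
\end{lemma}

\begin{proof}
Let $(x,u)$ minimize $G_\rho$ over an open neighborhood $\mathcal N$, and let $x_i>0$. We must show that $u_i=1$.

Take a binary minimizer $v$ of $G_\rho(x,\cdot)$, and put $w=u+t(v-u)$ with $t\in(0,1]$ so small that $(x,w)\in\mathcal N$. By convexity $G_\rho(x,w)\leq G_\rho(x,u)$, so $(x,w)$ also minimizes $G_\rho$ over $\mathcal N$. As $x_i>0$, the derivative of (\ref{eq:sum}) with respect to $x_i$ vanishes at both points:
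\begin{equation}\label{eq:twice}
\rho(1-u_i)=\langle a_i,d-Ax\rangle=\rho(1-w_i).
\end{equation}
Hence $w_i=u_i$, which means that $u_i=v_i\in\{0,1\}$.

Suppose $u_i=0$. The point $x$ is a local, hence global, minimizer of the convex function $G_\rho(\cdot,u)$. Comparing it with $0$ gives $f(x)+\rho x_i\leq f(0)$, so $\|d-Ax\|<\|d\|$. Now (\ref{eq:twice}) shows that $a_i\neq0$ and that
\[
\rho=\langle a_i,d-Ax\rangle<\|a_i\|\,\|d\|\leq\rho_0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:global}
If $\rho\geq\rho_0$, then $\inf G\leq G_\rho(x,u)$ for all $(x,u)$.
\end{lemma}

\begin{proof}
Let $h(x)=\min\{f(x),f(0)\}$. The function $s\mapsto\frac12\min\{s^2,\|d\|^2\}$ is $\|d\|$-Lipschitz on $\mathbb{R}$. Applying it to the norms of the residuals gives, for all $x$ and $y$,
\begin{equation}\label{eq:lip}
h(y)-h(x)\leq\|d\|\,\|A(x-y)\|\leq\rho_0\|x-y\|_1 .
\end{equation}
We may assume that $G_\rho(x,u)$ is finite. Take a binary minimizer $v$ of $G_\rho(x,\cdot)$ and put $y_i=v_ix_i$. Both $(y,v)$ and $(0,v)$ lie in $\mathcal S$, and $\|x-y\|_1=\sum_ix_i(1-v_i)$. By (\ref{eq:lip}) and $h\leq f$,
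\begin{align*}
\inf G&\leq\min\{G(y,v),G(0,v)\}=h(y)+I(v)\\
&\leq f(x)+\rho\|x-y\|_1+I(v)=G_\rho(x,v)\leq G_\rho(x,u).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $(x,u)$ minimize $G_\rho$ over a neighborhood $\mathcal N$, which is the whole space in the global case. By Lemma \ref{lem:local} and (\ref{eq:below}), we have $G(x,u)=G_\rho(x,u)\leq G_\rho\leq G$ on $\mathcal N$. This is part 1.

If $(\hat x,\hat u)$ is a global minimizer of $G$, then (\ref{eq:below}) and Lemma \ref{lem:global} give $G_\rho(\hat x,\hat u)\leq G(\hat x,\hat u)=\inf G\leq\inf G_\rho$. This is part 2.
\end{proof}

The following remarks compare the argument with earlier ones and are not part of the proof.

\begin{remark}[Ties]\label{rem:ties}
Optimality in each variable separately does not imply membership in $\mathcal S$. Take
\[
A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad d=(1,1),\qquad k=1,\qquad \rho=\tfrac32>\sigma(A)\|d\|.
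\]
Each of $x=(\frac14,\frac14,0)$ and $u=(\frac12,\frac12,0)$ is optimal when the other is fixed, yet $\|x\|_1-\langle x,u\rangle=\frac14$. The proof of \cite[Lemma 3]{BBA} uses only separate optimality and does not address such fractional $u$. Equation (\ref{eq:twice}) excludes them at a local minimizer. In the penalized form it also shows that the exceptional minimizers allowed for in \cite[Remarks 2 and 3]{BBA} do not occur.

Two other delicate steps of \cite{BBA} are avoided. We do not split $\|Ax\|^2$ over two groups of columns, where a cross term would have to be kept (see the proof of Lemma 2 there). Nor does part 2 presuppose that $G_\rho$ attains its infimum.
\end{remark}

\begin{remark}[Eliminating $u$]
Minimizing $G_\rho$ over $u$ produces the trimmed lasso or the capped-$\ell_1$ objective on $\mathbb{R}^N_+$. Results on the local minimizers of these objectives do not cover Lemma \ref{lem:local}, because $G_\rho$ can have more local minimizers. With the data of Remark \ref{rem:ties}, we have $G_\rho(x,u)\geq f(0)$ whenever $\|u\|_\infty\leq\frac13$, so $(0,0)$ is a local minimizer. However, $\min_uG_\rho((t,0,0),u)<f(0)$ for all small $t>0$.
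\end{remark}

\begin{remark}[Smoothness]
Lemma \ref{lem:local} is not a consequence of convexity and Lipschitz continuity alone. Let $N=2$, $k=1$, $1<\rho<\sqrt2$ and $\mathbf 1=(1,1)$, and replace $f$ by the $1$-Lipschitz function $\|x-\mathbf 1\|$. For $u$ near $\frac12\mathbf 1$,
\[
G_\rho(\mathbf 1+z,u)\geq\rho+\bigl(1-\rho\|\mathbf 1-u\|\bigr)\|z\|\geq\rho=G_\rho(\mathbf 1,\tfrac12\mathbf 1),
\]
so $(\mathbf 1,\frac12\mathbf 1)$ is a local minimizer outside $\mathcal S$. The corresponding statement for non-smooth data terms, \cite[Lemma 3]{YuGh}, therefore needs a further hypothesis.
\end{remark}

\section{Conclusion}

The exactness of the biconvex reformulation, in both forms, comes down to the identity (\ref{eq:twice}) for local minimizers and the inequality (\ref{eq:lip}) for global ones. The proof applies to every matrix and to every positive $\rho\geq\|d\|\max_i\|a_i\|$. For non-zero $A$ and $d$, this range includes the value $\sigma(A)\|d\|$ at which the algorithm of \cite{BBA} caps its penalty parameter.

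\section*{Appendix}

For completeness we verify the standard fact used in both lemmas.

\begin{lemma}\label{lem:binary}
Let $x\geq0$ and $\rho\geq0$. For either form of $I$, the function $G_\rho(x,\cdot)$ has a global minimizer $v\in\{0,1\}^N$.
\end{lemma}

\begin{proof}
We have to minimize $I(u)-\rho\langle x,u\rangle$ over $[-1,1]^N$.

In the penalized form, let $v_i=1$ if $\rho x_i>\lambda$ and $v_i=0$ otherwise. Then $\lambda|u_i|-\rho x_iu_i\geq(\lambda-\rho x_i)|u_i|\geq(\lambda-\rho x_i)v_i$, and we sum over $i$.

In the constrained form we may assume $k\leq N$. Let $v$ be the indicator vector of $k$ largest entries of $x$, with ties broken arbitrarily. Choose $\tau\geq0$ such that $x_i\geq\tau$ when $v_i=1$ and $x_i\leq\tau$ when $v_i=0$. If $\|u\|_1\leq k$, then
\[
\langle x,u\rangle\leq\tau k+\sum_i(x_i-\tau)|u_i|\leq\tau k+\sum_i(x_i-\tau)v_i=\langle x,v\rangle.\qedhere
\]
\end{proof}

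\end{document}
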